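# Guarantees in Price Experimentation When Costs Fluctuate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm knows one point on a fixed demand curve and slope bounds with ratio $\kappa$. It observes sales without noise and maximizes guaranteed discounted profit. We ask whether recurring cost fluctuations teach it the monopoly price, and find a threshold at Myerson regularity. At costs sufficiently far inside the range of fluctuation, a firm that knows a curvature bound strictly stronger than regularity earns the informed profit in the limit. A firm that knows only regularity is assured exactly the share $\sqrt\kappa(1+\sqrt\kappa)^2/(1+\kappa)^2$ at those costs, as is a firm that knows nothing about curvature. More generally, we find this share for every closed set of admissible demand curves that contains the lines and is closed under minima.

## 1 Introduction

A cautious firm stops learning early. Malladi (2025) studies a monopolist that knows bounds on the slope of demand and maximizes its worst-case discounted profit. This firm tries a new price only when it is sure to pay off at once, so it can settle far from the monopoly price. If the slope bounds have ratio $\kappa$, it is assured only the share $4\kappa/(1+\kappa)^2$ of informed profit, even when it knows that demand is concave.

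That firm's marginal cost never changes. Actual costs do, and a large enough change moves the price of even the most cautious firm. Do these involuntary experiments finish the job?

The answer depends on what the firm knows about curvature. Suppose it knows that $dd''/(d')^2\le\gamma$, where $d$ is demand. The values $\gamma=0,1,2$ correspond to concave, log-concave and regular demand. Sales are observed exactly, and cost keeps returning to every part of an interval. We measure profit at *covered* costs, which lie far enough inside this interval. The sharp lower bounds on the long-run share of informed profit are as follows.

| Knowledge beyond slope bounds | Constant cost | Fluctuating cost, at covered costs |
|---|---|---|
| None | $4\kappa/(1+\kappa)^2$ | $\sqrt\kappa(1+\sqrt\kappa)^2/(1+\kappa)^2$ |
| Regularity, $\gamma=2$ | $4\kappa/(1+\kappa)^2$ | $\sqrt\kappa(1+\sqrt\kappa)^2/(1+\kappa)^2$ |
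| A bound $\gamma\in[0,2)$ | $4\kappa/(1+\kappa)^2$ | $1$ |

The reason is that the firm responds to cost as an informed monopolist would on the worst curve consistent with its data. If $\gamma<2$, that response is continuous, so changing costs draw the firm into the gaps between prices it has tried. If $\gamma\ge2$, the response can jump across a gap, and the firm never sees what lies inside.

The failure is not confined to extreme examples. Suppose costs are i.i.d. with a positive density, and true demand is differentiable with slope bounded away from the known limits. A firm with $\gamma\ge2$ then misprices in the limit at all but countably many costs, even if true demand is a straight line.

Under the same conditions, the threshold leaves a trace in price data. When $\gamma\ge2$, the frequency of never-before-charged prices tends to zero. When $\gamma<2$, their long-run frequency at covered costs equals the true rate of cost pass-through divided by the largest rate that the curvature bound allows.

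The results also bear on market research. Evidence that demand is log-concave does nothing for the assured long-run share when cost is constant, but removes the whole loss at covered costs when it fluctuates. Evidence that demand is regular leaves the assured share unchanged in both cases.

**Outline.** Section 2 sets up the model. Section 3 gives the results for curvature bounds. Section 4 treats other kinds of knowledge, and Section 5 discusses earlier work. Appendix A contains the proofs, and Appendix B allows bounded measurement error.

## 2 Model

Fix $0<a<b$ and let $\kappa=b/a$. Prices and costs are measured from a reference level and may be any real numbers. A *demand curve* is a continuous nonincreasing function $d:\mathbb R\to\mathbb R_+$, not identically zero, such that
$$a\le\frac{d(x)-d(y)}{y-x}\le b\qquad\text{whenever }x<y\text{ and }d(y)>0.$$
Let $V(c,d)=\max_p\,(p-c)d(p)$. A price is *optimal for $d$ at $c$* if it attains this maximum and the maximum is positive.

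A *state space* is a set $\Omega$ of demand curves. It is *rich* if it contains

1. every line $(k-sp)^+$ with $k\in\mathbb R$ and $s\in[a,b]$,
2. the minimum of any two of its members, and
3. every pointwise limit of its members other than the zero function.

Our main examples are the following. Let $\Omega^\infty$ be the set of all demand curves. For $\gamma\in[0,\infty)$, put $g_\gamma(q)=\int_1^q s^{-\gamma}ds$, and let $\Omega^\gamma$ consist of the curves for which $g_\gamma\circ d$ is concave on $\{d>0\}$. These spaces are rich and increase with $\gamma$ (Lemma 1).

The true curve $D$ is fixed. The firm knows that $D\in\Omega$ and that $D(p_0)=q_0>0$. In period $t=1,2,\dots$ it sees its marginal cost $c_t$, chooses $p_t$, observes $D(p_t)$ and earns $\pi_t=(p_t-c_t)D(p_t)$. We maintain the following assumption throughout.

**Assumption 1.** *Costs follow an exogenous process with known law and values in $C=[\underline c,\overline c]$, where $\overline c<p_0+q_0/b$. Almost surely, every point of $C$ is the limit of a subsequence of $(c_t)$.*

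The bound on $\overline c$ ensures that the firm can always guarantee a positive profit. Costs may be persistent or deterministic, and $C$ may be a single point.

A history in period $t$ consists of past observations and the current cost. A strategy is a measurable map from histories to prices. A curve in $\Omega$ is *consistent* if it passes through $(p_0,q_0)$ and every point observed since. Fix $\delta\in(0,1)$. Following Malladi (2025), call a strategy *sequentially optimal* if, at each history it can reach, it maximizes
$$\inf_{d\text{ consistent}}\ \mathbb E\Big[\sum_{s\ge t}\delta^{s-t}(p_s-c_s)d(p_s)\ \Big|\ c_1,\dots,c_t\Big].$$
Here future prices are those the strategy generates when demand is $d$.

### 2.1 Discussion

#### 2.1.1 Curvature and pass-through

For smooth curves, membership in $\Omega^\gamma$ means that $dd''/(d')^2\le\gamma$. An informed monopolist passes cost changes through at the rate $1/(2-dd''/(d')^2)$ (Bulow and Pfleiderer, 1983). A bound $\gamma<2$ therefore caps pass-through at $1/(2-\gamma)$. The bound $\gamma=2$ is the weak form of Myerson's (1981) regularity condition, and it puts no cap on pass-through.

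#### 2.1.2 How much costs must move

Define the *band* of a price $p$ by
$$B(p)=\big[p-D(p)/a,\ \ p-D(p)/b\big].$$
A firm with a rich state space that has seen only the point $(p,D(p))$ keeps the price $p$ exactly when its cost lies in $B(p)$. This follows from Proposition 1 below. So if $C\subseteq B(p_0)$, nothing is learned. For instance, if cost is constant at $p_0-q_0/b$ and $D$ is the line of slope $-a$, the firm earns the share $4\kappa/(1+\kappa)^2$ forever, whatever $\gamma$ is.

Any positive result thus needs costs to move enough. Call a price $p$ *covered* if $B(p)\subseteq C$. Both ends of $B(p)$ are continuous and strictly increasing in $p$, so the covered prices form a compact interval $I$, possibly empty. Assumption 1 implies $D>0$ on $I$. Call a cost $c$ *covered* if some price that is optimal for $D$ at $c$ is covered.

Coverage is a condition on primitives. If the informed markup at $c$ is $m$, it suffices that $C$ contain $[c-(\kappa-1)m,\ c+(1-1/\kappa)m]$. For example, let $a=1$, $b=2$, $D(p)=\frac32(10-p)^+$, $p_0=9$ and $C=[0,9]$. Then the covered costs are $[2,62/7]$.

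## 3 Optimal experimentation

Section 3.1 identifies the optimal strategies and their long-run profit. Section 3.2 states the threshold, Section 3.3 describes prices on each side of it, and Section 3.4 explains the results.

### 3.1 Sequentially optimal strategies

Let $\underline d_t$ be the pointwise infimum of the consistent curves after $t$ periods. A strategy is *myopic* if $p_t$ is always optimal for $\underline d_{t-1}$ at $c_t$. Malladi's saddle-point argument carries over to changing costs.

**Proposition 1.** *If $\Omega$ is rich, every myopic strategy is sequentially optimal, and every sequentially optimal strategy is myopic at the histories it can reach.*

The envelopes increase to a limit $\underline d_\infty\le D$. Let $S$ be the closure of the set $\{p_0,p_1,\dots\}$ of *tried* prices. Then $\underline d_\infty=D$ on $S$. The next result does not need richness, so it also applies where myopic pricing is suboptimal.

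**Proposition 2.** *For any state space and any sequentially optimal strategy, almost surely:*

1. *$\pi_t-V(c_t,\underline d_\infty)\to0$;*
2. *at every $c\in C$, some price in $S$ is optimal for $\underline d_\infty$;*
3. *at every $c\in C$, $V(c,\underline d_\infty)/V(c,D)\ge4\kappa/(1+\kappa)^2$.*

In view of part 1, we call $V(c,\underline d_\infty)/V(c,D)$ the *long-run share* at cost $c$.

### 3.2 Long-run profit

**Theorem 1.** *Let $\Omega=\Omega^\gamma$, and let the firm use a sequentially optimal strategy.*

1. *If $0\le\gamma<2$, then almost surely the long-run share is $1$ at every covered cost.*
2. *If $2\le\gamma\le\infty$, then almost surely the long-run share at every covered cost is at least*
$$\frac{\sqrt\kappa\,(1+\sqrt\kappa)^2}{(1+\kappa)^2}.$$
*For each such $\gamma$, equality holds almost surely for some concave $D$, some $p_0$, some cost process and some covered cost.*

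Take $\kappa=9$. With constant cost the firm is assured 36% of informed profit. At covered costs, fluctuations raise this to 48% if it knows that demand is regular, and to 100% if it knows that $\gamma\le1.99$.

### 3.3 The prices the firm tries

Part 2 of Theorem 1 concerns the worst instance. The next two results hold for every instance that satisfies the following assumption.

**Assumption 2.** *Costs are i.i.d. with a positive density $f$ on a nondegenerate interval $C$. For some $\lambda>1$, the absolute secant slopes of $D$ on $\{D>0\}$ lie in $[\lambda a,b/\lambda]$.*

The firm's state space remains $\Omega^\gamma$, so it does not know the tighter slope bounds. Call $p_t$ *new* if it differs from $p_0,\dots,p_{t-1}$.

**Proposition 3.** *Let $\Omega=\Omega^\gamma$ with $2\le\gamma\le\infty$, and let Assumption 2 hold. Under any sequentially optimal strategy, almost surely:*

1. *the set of tried prices has finitely many accumulation points;*
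2. *the fraction of periods with a new price tends to zero;*
3. *if $D$ is differentiable where positive, the long-run share is below $1$ at all but countably many $c\in C$.*

For $\gamma<2$, the informed price $p^*(c)$ is unique and Lipschitz in $c$ (Lemma 4). Let $\rho(c)$ be its derivative, the true pass-through rate. Let $P_t(c)$ be the price the firm would choose at cost $c$ after $t$ periods. Let $J$ be the interval of costs for which $p^*(c)$ is interior to $I$.

**Proposition 4.** *Let $\Omega=\Omega^\gamma$ with $0\le\gamma<2$, and let Assumption 2 hold. Under any sequentially optimal strategy:*

1. *For each $[c',c'']\subset J$, the fraction of periods in which cost lies in $[c',c'']$ and the price is new converges almost surely to*
$$(2-\gamma)\int_{c'}^{c''}\rho(c)f(c)\,dc.$$
2. *Suppose $f$ is uniform. Fix $c\in J$ with $p^*(c)\ne p_0$. Let $X_t$ and $Y_t$ be the distances from $p^*(c)$ to the nearest tried prices below and above it after $t$ periods. Then*
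$$-X_t\le P_t(c)-p^*(c)\le Y_t,$$
*and $(tX_t,tY_t)$ converges in distribution to a pair of independent exponential variables, each with mean $(\overline c-\underline c)/(2-\gamma)$.*

For example, a firm that faces linear demand but knows only log-concavity learns the optimal price at every cost in $J$. Yet in the long run, half of the prices it posts at those costs are exact repeats. Part 2 shows how the discontinuity in Theorem 1 arises: the gaps around the informed price shrink at a rate proportional to $2-\gamma$.

### 3.4 Explanations and remarks

Consider two adjacent tried prices $x<y$. When they are close and Assumption 2 holds, the worst consistent curve between them has curvature exactly $\gamma$, for finite $\gamma$. Along this curve, the cost at which $p$ satisfies the first-order condition is an affine function of $p$ with slope $2-\gamma$.

If $\gamma<2$, an interval of costs of length $(2-\gamma)(y-x)$ therefore draws the firm into the gap. When such a cost arrives, the gap is split in two. Adding up these lengths over all gaps gives the frequency in Proposition 4.

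If $\gamma>2$, worst-case profit in the gap is highest at an endpoint, whatever the cost. If $\gamma=2$, the worst curve is an iso-profit hyperbola, and the firm is willing to enter the gap at only one cost. In both cases a short gap almost surely survives forever, which gives Proposition 3.

## 4 Other kinds of knowledge about demand

What matters in general is whether the firm can rule out jumps in the monopoly price.

A *tie* in $\Omega$ consists of a curve $d\in\Omega$, a cost $c\in\mathbb R$ and two prices $x<y$ that are both optimal for $d$ at $c$. Its *tent* is
$$T(p)=\big(\min\{d(x)-a(p-x),\ d(y)-b(p-y)\}\big)^+.$$
On $[x,y]$, this is the highest demand curve that agrees with $d$ at $x$ and $y$. The *ratio* of the tie is $V(c,d)/V(c,T)$, which is always below one (Lemma 2). Let $R(\Omega)$ be the infimum of these ratios, with $R(\Omega)=1$ if there are no ties.

**Theorem 2.** *Let $\Omega$ be rich.*

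1. *Suppose the firm's state space is $\Omega$ or a subset of it. Under any sequentially optimal strategy, almost surely the long-run share is at least $R(\Omega)$ at every covered cost.*
2. *For each tie in $\Omega$, there are a concave $D\in\Omega$, a price $p_0$, a cost process and a covered cost at which the long-run share almost surely equals the ratio of the tie. This holds under every sequentially optimal strategy for the state space $\Omega$.*

*Hence a firm with state space $\Omega$ attains the informed profit at covered costs in every instance if and only if no curve in $\Omega$ has two optimal prices at one cost.*

The theorem reduces a question about infinite-horizon learning to a static calculation, in which the discount factor and the law of costs play no role. Part 1 also reaches state spaces that are not closed under minima, such as the curves that are both convex and log-concave.

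Without ties, we can also describe what happens at uncovered costs. The firm earns what an informed monopolist would earn under a price floor and a price ceiling.

**Corollary 1.** *Suppose the state space is contained in a rich space without ties. Under any sequentially optimal strategy, there is almost surely an interval $[x,y]$ with $I\subseteq[x,y]\subseteq S$ such that*
$$V(c,\underline d_\infty)=\max_{p\in[x,y]}(p-c)D(p)\qquad\text{for every }c\in C.$$

## 5 Related literature

The model, the optimality of myopic pricing and the constant $4\kappa/(1+\kappa)^2$ come from Malladi (2025). His firm has constant cost and starts from a lower bound on one point of the curve, whereas ours knows the point. He characterizes the state spaces for which myopia is optimal for a patient firm. We ask for which state spaces it succeeds once costs move.

The closest work with changing costs is Ilut, Valchev and Vincent (2020). Their firm faces ambiguity about the level and slope of demand and observes noisy sales. They show that worst-case profit has kinks at past prices, which makes those prices sticky and likely to recur, and they study the resulting dynamics in an estimated model. The mechanism behind Proposition 3 is theirs. Our contribution is to determine, without noise, exactly when it prevents learning and how much it can cost. In particular, kinks and recurring prices are compatible with learning the optimal price (Proposition 4).

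Proposition 2 is a self-confirmation result of a familiar kind. See Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991) for Bayesian agents, and Battigalli, Francetich, Lanzani and Marinacci (2019) for ambiguity-averse ones.

Qiang and Bayati (2016) and Bastani, Bayati and Khosravi (2021) show that variation in covariates can let greedy estimation-based policies learn in parametric models. For a nonparametric guarantee maximizer, such variation is not sufficient. Theorem 2 identifies the missing condition for rich state spaces.

The curvature classes are the generalized concavity classes used by Caplin and Nalebuff (1991). The condition $\gamma<2$ is the strong regularity of Cole and Roughgarden (2014), who use it to bound the number of sampled valuations needed to design an auction. Extremal interpolation between observed points appears in Kang and Vasserman (2022) and in Bahamou, Besbes and Mouchtaki (2024). The latter compute the best revenue ratio obtainable from given data and design experiments to improve it. Here the data are a by-product of the firm's own cautious pricing.

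## A Proofs

Write $\mathcal G_t=\sigma(c_1,\dots,c_t)$, and write $|E|$ for Lebesgue measure. Every demand curve is $b$-Lipschitz and vanishes above a finite choke price.

### A.1 Optimal strategies and their limits

**Lemma 1.**

1. *The spaces $\Omega^\gamma$, $0\le\gamma\le\infty$, are rich and increase with $\gamma$.*
2. *If the state space is contained in a rich $\Omega$, then all $\underline d_t$ and $\underline d_\infty$ belong to $\Omega$.*
3. *If $p$ is optimal for a demand curve $d$ at $c$, then $a(p-c)\le d(p)\le b(p-c)$.*

*Proof.* (1) The slope bounds say that $d(p)+ap$ is nonincreasing and $d(p)+bp$ is nondecreasing on $\{d>0\}$. These properties, Lipschitz continuity and concavity of $g_\gamma\circ d$ are all preserved by minima and pointwise limits. Lines belong to $\Omega^\gamma$ because $g_\gamma$ is concave. The spaces are nested because $g_{\gamma'}\circ g_\gamma^{-1}$ is increasing and concave when $\gamma<\gamma'<\infty$.

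(2) For each rational price, choose a sequence of consistent curves approaching the infimum at that price. Enumerate all these curves. Their running minima lie in $\Omega$ and, by the common Lipschitz bound, converge pointwise to $\underline d_t$. Since $\underline d_t(p_0)=q_0>0$, we get $\underline d_t\in\Omega$, and then $\underline d_\infty\in\Omega$.

(3) Compare $p$ with $p\pm\varepsilon$, using $d(p+\varepsilon)\ge d(p)-b\varepsilon$ and $d(p-\varepsilon)\ge d(p)+a\varepsilon$. Let $\varepsilon\downarrow0$. ∎

*Proof of Proposition 1.* Fix a history in period $t$ and let
$$W=\mathbb E\Big[\sum_{s\ge t}\delta^{s-t}V(c_s,\underline d_{t-1})\ \Big|\ \mathcal G_t\Big].$$
The curve $\underline d_{t-1}$ is consistent by Lemma 1. Against it, no strategy earns more than $W$, and a strategy whose current price is not myopic earns strictly less. Against any consistent curve, a myopic strategy earns at least $V(c_s,\underline d_{s-1})\ge V(c_s,\underline d_{t-1})$ in each period $s\ge t$. So it guarantees $W$. ∎

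*Proof of Proposition 2.* (1) Let
$$\varepsilon_t=\max_{c\in C}\big[V(c,\underline d_\infty)-V(c,\underline d_t)\big].$$
This sequence is bounded by $V(\underline c,D)$. It decreases to zero, since $\underline d_t\uparrow\underline d_\infty$ uniformly between $\underline c$ and the choke price of $D$.

In any state space, the firm can guarantee the amount $W$ above by pricing against $\underline d_{t-1}$ forever. Since $D$ is consistent, sequential optimality gives
$$\mathbb E\Big[\sum_{s\ge t}\delta^{s-t}\pi_s\ \Big|\ \mathcal G_t\Big]\ge W.$$
Also $\pi_s=(p_s-c_s)\underline d_\infty(p_s)\le V(c_s,\underline d_\infty)$ for every $s$. Therefore
$$\pi_t\ge V(c_t,\underline d_{t-1})-\frac{\delta}{1-\delta}\,\mathbb E[\varepsilon_{t-1}\mid\mathcal G_t].$$
The conditional expectations on the right form a nonnegative supermartingale whose means tend to zero, so they converge to zero almost surely. Together with $\pi_t\le V(c_t,\underline d_\infty)$ and $\varepsilon_t\to0$, this proves part 1.

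(2) Take a subsequence with $c_t\to c$. Along it, $\pi_t\to V(c,\underline d_\infty)>0$, so prices eventually lie between $\underline c$ and the choke price of $D$. Any limit point of these prices lies in $S$ and is optimal for $\underline d_\infty$ at $c$.

(3) Let $x$ be such a price, $m=x-c$ and $q=D(x)$. By Lemma 1, $q/m\in[a,b]$. At each price, $D$ lies below one of the two lines through $(x,q)$ with slopes $-a$ and $-b$, truncated at zero. The maximal profit on the line of slope $-s$ is $(q+sm)^2/(4s)$. Its ratio to $mq$ is $(1+u)^2/(4u)$, where $u=q/(sm)\in[1/\kappa,\kappa]$. This is at most $(1+\kappa)^2/(4\kappa)$. ∎

### A.2 General state spaces

**Lemma 2.** *Let $(d,c,x,y)$ be a tie with tent $T$, and let $(\hat p,\hat q)$ be the intersection of the two lines defining $T$.*

1. *$T=d$ at $x$ and $y$. Every demand curve through these two points lies weakly below $T$ on $[x,y]$ and weakly above it elsewhere.*
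2. *$\hat p\in[x,y]$, $\hat p$ is optimal for $T$ at $c$, and $V(c,T)>V(c,d)$.*

*Proof.* The first line minus the second is increasing in $p$. By the slope bounds, it is nonpositive at $x$ and nonnegative at $y$. So $\hat p\in[x,y]$, and $T$ follows the first line to the left of $\hat p$ and the second to the right. Part 1 now follows from the slope bounds.

By Lemma 1,
$$a(\hat p-c)\le a(y-c)\le d(y)\le\hat q\le d(x)\le b(x-c)\le b(\hat p-c).$$
Profit on each line is a concave quadratic. Its derivative at $\hat p$ is $\hat q-a(\hat p-c)\ge0$ on the first line and $\hat q-b(\hat p-c)\le0$ on the second. So $\hat p$ is optimal.

Finally, $T$ lies weakly above its chord on $[x,y]$. Profit along that chord is strictly concave and equals $V(c,d)$ at both ends, so $V(c,T)>V(c,d)$. ∎

Fix a path on which Proposition 2 holds. Let $M(c)$ be the set of prices in $S$ that are optimal for $\underline d_\infty$ at $c$. On $C$, this correspondence has nonempty values and a compact graph.

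**Lemma 3.** *For every covered price $z$, there are $c^\circ\in C$ and $x,y\in M(c^\circ)$ with $x\le z\le y$.*

*Proof.* Let $x\in M(\underline c)$. Since $\underline d_\infty(x)=D(x)$, Lemma 1 and coverage give
$$x-D(x)/a\le\underline c\le z-D(z)/a,$$
so $x\le z$. Similarly, each $y\in M(\overline c)$ satisfies $y-D(y)/b\ge\overline c\ge z-D(z)/b$, so $y\ge z$.

The sets $\{c:\min M(c)\le z\}$ and $\{c:\max M(c)\ge z\}$ are thus nonempty. They are closed and cover the interval $C$, so they intersect. ∎

*Proof of Theorem 2.* (1) Let $z$ be a covered price that is optimal for $D$ at $c$. Take $c^\circ,x,y$ from Lemma 3. If $z\in\{x,y\}$, then $z\in S$ and the share at $c$ is one.

Otherwise $x<z<y$, and $(\underline d_\infty,c^\circ,x,y)$ is a tie in $\Omega$ by Lemma 1. Since $D=\underline d_\infty$ at $x$ and $y$, Lemma 2 gives $D(z)\le T(z)$. Hence
$$\frac{(w-c^\circ)D(w)}{(z-c^\circ)D(z)}\ge R(\Omega)\qquad\text{for }w\in\{x,y\}.$$
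Choose $w=x$ if $c\le c^\circ$, and $w=y$ otherwise. Since $z$ exceeds both costs, in either case
$$\frac{w-c}{z-c}=1+\frac{w-z}{z-c}\ \ge\ 1+\frac{w-z}{z-c^\circ}=\frac{w-c^\circ}{z-c^\circ}.$$
Thus $V(c,\underline d_\infty)\ge(w-c)D(w)\ge R(\Omega)\,V(c,D)$.

(2) Fix a tie $(d,c,x,y)$ and write $v=V(c,d)$. Take $D=T$, which lies in $\Omega$ as a minimum of two lines. Set
$$p_0=y,\qquad c_1=2x-y-\frac{d(y)}a,\qquad C=\big[\min\{c_1,\ \hat p-\hat q/a\},\ y\big].$$
Let $c_2,c_3,\dots$ be i.i.d. uniform on $C$. Assumption 1 holds. By Lemmas 1 and 2, $c\in B(\hat p)\subseteq C$, so $c$ is covered.

The initial envelope lies below the line of slope $-a$ through $(y,d(y))$, and coincides with it to the left of $y$. The unique optimal price for that line at $c_1$ is $x$. So $p_1=x$ by Proposition 1.

Suppose that no price in $(x,y)$ has been tried by the end of period $t\ge1$. By Lemma 2, the curve $\min\{d,T\}\in\Omega$ agrees with $T$ outside $(x,y)$, so it is consistent. Hence $\underline d_t\le d$, and
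$$\underline d_t(p)\le\frac{v}{p-c}\quad\text{on }[x,y],\text{ with equality at }x\text{ and }y.$$
Almost surely $c_{t+1}\ne c$. The function $v(p-c_{t+1})/(p-c)$ is then strictly monotone on $[x,y]$, so no price in $(x,y)$ is myopically optimal. By induction, none is ever tried. Therefore $\underline d_\infty\le d$ with equality at $x$, and the share at $c$ is $v/V(c,T)$.

The last assertion of the theorem follows because every tie has ratio below one. ∎

*Proof of Corollary 1.* Without ties, $M$ is single-valued, and hence continuous. Its range is a compact interval $[x,y]\subseteq S$, which contains $I$ by Lemma 3. On this interval $\underline d_\infty=D$, and the interval contains the optimal price for $\underline d_\infty$ at every $c\in C$. ∎

### A.3 The threshold

Let $x<y$, $d(y)>0$ and $\beta\in[0,\infty)$. The *$\beta$-arc* of $d$ on $[x,y]$ is the function $A$ that agrees with $d$ at both ends and makes $g_\beta\circ A$ affine. Thus $A'=-kA^\beta$ for some $k>0$. Put $\phi(p)=p+A(p)/A'(p)$. Differentiation gives
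$$\phi'=2-\beta,\qquad \frac{\partial}{\partial p}\big[(p-c)A(p)\big]=|A'(p)|\,\big(c-\phi(p)\big).\tag{1}$$
If $d\in\Omega^\beta$, concavity gives $d\ge A$ on $[x,y]$.

**Lemma 4.** *Let $d\in\Omega^\gamma$ with $\gamma<2$. If $x<y$ are optimal for $d$ at $c_x$ and $c_y$, then $c_y-c_x\ge(2-\gamma)(y-x)$. So the optimal price is unique, nondecreasing and $1/(2-\gamma)$-Lipschitz in cost.*

*Proof.* Let $A$ be the $\gamma$-arc. Since $A\le d$ with equality at the ends, $x$ is a local maximizer of $(p-c_x)A(p)$ on $[x,y]$. By (1), $c_x\le\phi(x)$. Likewise $c_y\ge\phi(y)$. Subtract. ∎

*Proof of Theorem 1.* For $\gamma<2$ there are no ties, by Lemma 4. So part 1 follows from Theorem 2.

For part 2, consider any tie $(d,c,x,y)$ in $\Omega^\infty$, with profit $v$. By Lemma 1, the markups $m_x=x-c$ and $m_y=y-c$ lie in $[\sqrt{v/b},\sqrt{v/a}]$. On this interval $v/m+am$ decreases and $v/m+bm$ increases. With $\hat m=\hat p-c$, we get
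$$\hat q+a\hat m=\frac v{m_x}+am_x\le(a+b)\sqrt{v/b},\qquad \hat q+b\hat m=\frac v{m_y}+bm_y\le(a+b)\sqrt{v/a}.\tag{2}$$
Multiply the first inequality by $\sqrt b$ and the second by $\sqrt a$, and add:
$$\hat q+\sqrt{ab}\,\hat m\le\frac{2(a+b)\sqrt v}{\sqrt a+\sqrt b}.$$
The left side is at least $2(\sqrt{ab}\,\hat m\hat q)^{1/2}$, and $V(c,T)=\hat m\hat q$ by Lemma 2. Hence
$$\frac{v}{V(c,T)}\ge\frac{\sqrt{ab}\,(\sqrt a+\sqrt b)^2}{(a+b)^2}=\frac{\sqrt\kappa\,(1+\sqrt\kappa)^2}{(1+\kappa)^2}.\tag{3}$$

For equality, let $d(p)=1/p$ on $[b^{-1/2},a^{-1/2}]$. Extend $d$ by its tangent lines at the endpoints, and truncate at zero. On $\{d>0\}$, the function $-1/d$ is continuously differentiable and concave on each piece. So $d\in\Omega^2\subseteq\Omega^\gamma$.

The two endpoints form a tie at cost zero with $v=1$. Both inequalities in (2) are then equalities, and solving them gives $\hat q=\sqrt{ab}\,\hat m$. So (3) is an equality, and Theorem 2 completes the proof. ∎

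### A.4 The prices the firm tries

In this subsection $\Omega=\Omega^\gamma$ and Assumption 2 holds. Put $\beta=\gamma$ if $\gamma$ is finite, and $\beta=2$ otherwise. Call $x<y$ *close* if $D(y)>0$ and $(D(x)/D(y))^\beta\le\lambda$.

**Lemma 5.** *Let $x<y$ be adjacent tried prices after $t$ periods, and suppose they are close. Let $A$ be the $\beta$-arc of $D$ on $[x,y]$. Then $\underline d_t\le A$ on $[x,y]$, with equality if $\gamma$ is finite.*

*Proof.* At some point, $|A'|$ equals the absolute secant slope, which lies in $[\lambda a,b/\lambda]$. Since $|A'|=kA^\beta$ varies by a factor of at most $\lambda$, it stays in $[a,b]$.

Replace $D$ by $A$ on $[x,y]$. For finite $\gamma$, this replaces part of the concave function $g_\gamma\circ D$ by its chord. So in all cases the resulting curve lies in $\Omega^\gamma$ and is consistent, which gives $\underline d_t\le A$. For finite $\gamma$, the reverse inequality holds because $\underline d_t\in\Omega^\gamma$. ∎

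**Lemma 6.** *After any $t$ periods and for any interval $E$, the costs at which some untried price in $E$ is optimal for $\underline d_t$ have measure at most $2|E|$.*

*Proof.* Write $d=\underline d_t$. The tried prices cut $\{d>0\}$ into finitely many open intervals. We claim that $d$ is convex on each of them.

If not, one of them contains a subinterval $[x,y]$ on whose interior $d$ lies strictly above its chord. Replace $d$ by the chord there. The slope bounds are preserved. For finite $\gamma$, so is concavity of $g_\gamma\circ d$: the new piece is concave, the right derivative at $x$ weakly falls, and the left derivative at $y$ weakly rises. We obtain a consistent curve that is somewhere below $d$, a contradiction.

Now let $x<y$ lie in one of these intervals and be optimal at $c_x$ and $c_y$. Optimality excludes a convex kink, so $d$ is differentiable at both prices, and
$$c_x=x-\frac{d(x)}{|d'(x)|},\qquad c_y=y-\frac{d(y)}{|d'(y)|}.$$
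In particular, each untried price is optimal at no more than one cost. Let $s=(d(x)-d(y))/(y-x)$. Convexity gives $|d'(x)|\ge s\ge|d'(y)|$, so
$$c_y-c_x\le y-x+\frac{d(x)-d(y)}s=2(y-x).$$
Adding the two optimality inequalities shows that $c_y\ge c_x$. So the costs associated with the part of $E$ in this interval have diameter at most twice the length of that part. Sum over the intervals. ∎

*Proof of Proposition 3.* (1) Consider close adjacent tried prices and their arc $A$. Since $\beta\ge2$, (1) shows that $(p-c)A(p)$ is strictly smaller at each interior point than at one of the endpoints, unless $\phi\equiv c$.

After any history there are finitely many such exceptional costs, and they have probability zero. By Lemma 5 and Proposition 1, almost surely the firm never prices strictly between close adjacent tried prices. Any pair inside a close pair is also close. So once two close prices have been tried, no new price ever appears between them.

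Each period's profit is at least $V(\overline c,\underline d_0)>0$. All tried prices therefore lie in a compact interval on which $D>0$. Hence there is $\eta>0$ such that any two tried prices within distance $\eta$ are close.

If there were infinitely many accumulation points, three of them would satisfy $z_1<z_2<z_3<z_1+\eta$. We could then choose tried prices $x<z_2<y$ with $y-x<\eta$. Only finitely many prices are ever tried in $(x,y)$, which contradicts the choice of $z_2$.

(2) Let $\omega(u)=\sup_{|F|\le u}\int_Ff$, which tends to zero with $u$. Let $E$ be a finite union of intervals with rational endpoints. By Lemma 6, the conditional probability of a new price in $E$ is at most $\omega(2|E|)$ in each period.

By the strong law for bounded martingale differences, the upper limiting frequency of such periods is at most $\omega(2|E|)$. This holds almost surely for all such $E$ at once. By part 1, all but finitely many tried prices lie in a set of this kind with arbitrarily small measure. Each price is new only once, so part 2 follows.

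(3) By part 1, $S$ is countable. If the share at $c$ is one, each $p\in M(c)$ is optimal for $D$ at $c$. Then $c=p+D(p)/D'(p)$ for some $p\in S$. ∎

*Proof of Proposition 4.* By Lemma 1, $1/D$ and $1/\underline d_t$ are convex where these curves are positive.

*Step 1: the chosen price lies between the nearest tried prices.* For $k>0$, true profit is at least $k$ exactly when $D(p)>0$ and $p-c\ge k/D(p)$. These prices form an interval.

Suppose a tried price $w\ne P_t(c)$ lay weakly between $p^*(c)$ and $P_t(c)$. Its true profit would be at least that of $P_t(c)$. Since $\underline d_t(w)=D(w)$, the price $w$ would also be optimal for $\underline d_t$, contrary to Lemma 4. This proves the inequality in part 2.

Tried prices are almost surely dense in the interior of $I$, by Corollary 1. So $P_t(c)\to p^*(c)$ for all $c\in J$.

*Step 2: the costs that produce new prices.* Fix a compact interval $K$ in the interior of $I$. Let $\tau$ be the first time at which $K$ is contained in a union of intervals $[x,y]\subseteq I$ whose endpoints are close adjacent tried prices. By density, $\tau$ is an almost surely finite stopping time. The property persists after $\tau$.

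Let $t\ge\tau$ and take such an interval. By Lemma 5, $\underline d_t=A$ on it. For $p\in(x,y)$, the slope bounds give
$$x-D(x)/a\le p-A(p)/a\le\phi(p)\le p-A(p)/b\le y-D(y)/b,$$
so $\phi(p)\in C$.

If $P_t(c)=p$, then $c=\phi(p)$ by (1). Conversely, let $c=\phi(p)$. The tangent to the convex function $1/\underline d_t$ at $p$ gives
$$\frac1{\underline d_t(z)}\ge\frac{z-c}{(p-c)\,\underline d_t(p)}\qquad\text{whenever }\underline d_t(z)>0,$$
so $P_t(c)=p$. Since $\phi'=2-\gamma$, summing over the intervals yields, for every interval $E\subseteq K$ and every $t\ge\tau$,
$$\big|\{c\in C:\ P_t(c)\text{ is untried and lies in }E\}\big|=(2-\gamma)|E|.\tag{4}$$

*Step 3: part 1.* Choose $K$ with $p^*([c',c''])$ in its interior. Let $N_t$ be the set of costs in $[c',c'']$ at which $P_t$ is untried. For $c'\le u<w\le c''$ and large $t$, Step 2 and monotonicity of $P_t$ give
$$|N_t\cap[u,w]|=(2-\gamma)\big(P_t(w)-P_t(u)\big)\ \longrightarrow\ (2-\gamma)\int_u^w\rho.$$
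Both $\mathbf 1_{N_t}$ and $(2-\gamma)\rho$ take values in $[0,1]$. Approximating $f$ in $L^1$ by step functions therefore gives
$$\int_{N_t}f\ \longrightarrow\ (2-\gamma)\int_{c'}^{c''}\rho f.$$
The left side is the conditional probability that $c_{t+1}\in[c',c'']$ and $p_{t+1}$ is new. The martingale strong law proves part 1.

*Step 4: part 2.* Apply Lemma 6 to $E=\{p^*(c)\}$. Almost surely $p^*(c)$ is never tried, so $X_n,Y_n>0$ for all $n$.

Choose $K$ with $p^*(c)$ in its interior. Put $\theta=(2-\gamma)/(\overline c-\underline c)$, and fix $u,w\ge0$. For large $t$, the interval $[p^*(c)-u/t,\ p^*(c)+w/t]$ lies in $K$. On $\{\tau\le n\}$, equation (4) then gives
$$\mathbb P\big(tX_t>u,\ tY_t>w\mid\mathcal G_n\big)=\mathbf 1\{tX_n>u,\ tY_n>w\}\Big(1-\frac{\theta(u+w)}t\Big)^{t-n}.$$
As $t\to\infty$, the right side converges to $e^{-\theta u}e^{-\theta w}$. Integrate over $\{\tau\le n\}$ and let $n\to\infty$. ∎

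## B Measurement error

The positive results do not need exact observations after the initial point. Suppose that in period $t$ the firm sees only $D(p_t)+\xi_t$. The errors are i.i.d., independent of costs, and have a known law with support $[-\sigma,\sigma]$. Payoffs are unchanged. A curve is now consistent if it passes through $(p_0,q_0)$ and comes within $\sigma$ of every observation.

**Proposition 5.** *In this model, let the state space $\Omega$ be rich. Under any sequentially optimal strategy, almost surely $\pi_t-V(c_t,\underline d_\infty)\to0$, and the long-run share is at least $R(\Omega)$ at every covered cost. In particular, that share is $1$ when $\Omega=\Omega^\gamma$ with $\gamma<2$.*

*Proof.* The envelope is still consistent, so Proposition 1 and its proof are unchanged. Let $S'$ be the closed set of subsequential limits of $(p_t)$.

Fix an interval $E$ with rational endpoints and a rational $\varepsilon>0$. By the conditional Borel–Cantelli lemma, almost surely, if $p_t\in E$ infinitely often then $\xi_t>\sigma-\varepsilon$ at one of those times. At that time $\underline d_t(p_t)\ge D(p_t)-\varepsilon$. By continuity, $\underline d_\infty=D$ on $S'$.

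Myopic prices lie in a compact set, on which the envelopes converge uniformly. So along any subsequence with $(c_t,p_t)\to(c,x)$, the price $x\in S'$ is optimal for $\underline d_\infty$ at $c$, and $\pi_t\to V(c,\underline d_\infty)$. Parts 1 and 2 of Proposition 2 therefore hold with $S'$ in place of $S$. The proofs of Lemma 3 and of part 1 of Theorem 2 apply with the same substitution. ∎
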